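# High Dimensional Non-Gaussian DAGs Without Sparsity: A Quasi-Polynomial Law for Total Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a linear structural equation model on an arbitrary DAG with $p$ nodes. Assume that the covariance eigenvalues lie in $[\rho,1]$, and that the standardized errors are independent, sub-Gaussian, and each have a cumulant of order between $3$ and $K$ bounded away from zero. We estimate all total effects with entrywise error
$$\exp\{C\log^2(1/\rho)\}\sqrt{\log p/n},$$
whenever this quantity is at most one. No degree bound or faithfulness condition is used. For small $\rho$ and large $p\ge n^6$, we show that this is optimal up to the constant in the exponent, for every such error law, even when the law is known. In that regime, no sample size polynomial in the condition number suffices even to decide which of two variables causes the other.

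## 1 Notation

Let $\mathcal G=\{V,E\}$ be a DAG with $|V|=p\ge2$. Let $Y=BY+\epsilon$, where $\beta_{vu}\neq0$ exactly when $u\in\mathrm{pa}(v)$, and the errors are independent and centered. The entry $\pi_{vu}$ of $\Pi=(I-B)^{-1}$ is the total effect of $u$ on $v$.

Put $s_k=\epsilon_k/\mathrm{sd}(\epsilon_k)$ and $a_{vk}=\pi_{vk}\,\mathrm{sd}(\epsilon_k)$, so that $Y=As$. Call a matrix *acyclic* if it has a positive diagonal and becomes triangular under a simultaneous permutation of rows and columns. The matrices $A$ that arise are exactly the acyclic ones.

We also allow the observations to be
$$Y=As+Z,$$
where $Z$ is centered Gaussian, independent of $s$, with unknown covariance. The usual model is $Z=0$. The assumptions are as follows.

1. **(A1)** $\mathrm{var}(Y_v)\le1$ and $\mathrm{var}(\epsilon_v)\ge\rho$ for all $v$, where $0<\rho\le1/2$ *(each variable has some noise of its own)*.
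2. **(A2)** $\mathbb E e^{ts_k}\le e^{L^2t^2/2}$ for all $k$ and real $t$ *(the errors are sub-Gaussian)*.
3. **(A3)** $\max_{3\le j\le K}|\kappa_j(s_k)|\ge\gamma>0$ for all $k$, where $\kappa_j$ is the $j$th cumulant *(the errors are not Gaussian)*.

If $Z=0$ and the eigenvalues of $\Sigma=\mathrm{var}(Y)$ lie in $[\rho,1]$, then (A1) holds, because $\epsilon_v=w^TY$ with $w_v=1$. Throughout, $\ell=\log(1/\rho)$, and unspecified constants depend only on $(L,K,\gamma)$.

Let $a_k$ be the $k$th column of $A$, and let $\bar a_k=a_k/\|a_k\|_\infty$. Under (A1),
$$\sum_k a_{vk}^2\le1,\qquad a_{kk}\ge\sqrt\rho,\qquad \|\bar a_k\pm\bar a_i\|_\infty\ge\sqrt\rho\quad(k\ne i).\tag{1}$$
For the last bound, inspect the coordinate of whichever of $k,i$ comes first in a topological ordering.

A *form* is a homogeneous polynomial in $x\in\mathbb R^V$, and $\|F\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. For $x,y\in[-1,1]^V$,
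$$|F(x)|\le\|F\|_1,\qquad |F(x)-F(y)|\le\deg(F)\,\|F\|_1\|x-y\|_\infty.$$
Let $T_j$ be the linear functional on forms of degree $j$ that sends $x_{v_1}\cdots x_{v_j}$ to $\mathrm{cum}(Y_{v_1},\dots,Y_{v_j})$. By independence,
$$T_j[F]=\sum_k\kappa_j(s_k)F(a_k)\qquad(j\ge3).\tag{2}$$
The functional $\hat T_j$ is defined in the same way from estimated cumulants.

## 2 Parameter and Test Statistic

In a sparse graph one isolates an error by regressing on a few parents. In a dense graph we isolate it inside (2), using a form that vanishes at every other column. The cost is governed by the norm of that form.

**Theorem 1.** *Assume (A1). Let $m=\lceil2\log_2(1/\rho)\rceil$ and $d=19m+6$.*

*(1) Suppose $k\notin S\subseteq V$ and $1\le|S|\le\rho^{-2}$. There is a linear form $h$ with $\|h\|_1\le\rho^{-9}$, $h(a_k)=1$, and $h(a_i)=0$ for at least half of the $i\in S$.*

*(2) For each $k$ there is a form $Q_k$ of degree $d$ with $\|Q_k\|_1\le\rho^{-d}$, $Q_k(a_k)=1$, and $Q_k(a_i)=0$ for all $i\ne k$.*

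*Proof.* **Statement (1).** Let $N=|S|$. Choose $G\subseteq S$ and $I\subseteq V$ with $|I|=|G|+1$ to maximize
$$\rho^{-2|G|}\,|\det A_{I,G\cup\{k\}}|.$$
By Hadamard's inequality and (1), every minor of $A$ is at most one in absolute value. By acyclicity, the principal minor on $S\cup\{k\}$ is at least $\rho^{(N+1)/2}\ge\rho^N$. Hence $\rho^{-2|G|}\ge\rho^{-N}$, so $|G|\ge N/2$.

The rows of $(A_{I,G\cup\{k\}})^{-1}$ indexed by $i\in G$ give linear forms $g_i$. Each equals one at $a_i$ and vanishes at the other columns indexed by $G\cup\{k\}$. By Cramer's rule and maximality, their coefficients are at most $\rho^{-2}$ in absolute value. Take
$$h=\Big(x_k-\sum_{i\in G}a_{ki}g_i\Big)\Big/a_{kk}.$$
Then $h(a_k)=1$, $h(a_i)=0$ for $i\in G$, and $\|h\|_1\le\rho^{-1/2}\{1+N(N+1)\rho^{-2}\}\le\rho^{-9}$.

**Statement (2).** The set $S=\{i\ne k:|a_{ki}|>\rho\}$ has fewer than $\rho^{-2}\le 2^m$ elements. Apply Statement (1) repeatedly to the part of $S$ not yet covered. This gives forms $h_1,\dots,h_m$ whose product vanishes at $a_i$ for every $i\in S$. If $S$ is exhausted early, use $x_k/a_{kk}$ for the remaining forms. Put
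$$P_k=(x_k/a_{kk})^{18m+6}\,h_1\cdots h_m.$$
Then $P_k(a_k)=1$ and $\|P_k\|_1\le\rho^{-18m-3}$. For $i\notin S\cup\{k\}$ we have $|a_{ki}/a_{kk}|\le\sqrt\rho$, so
$$\sum_{i\ne k}|P_k(a_i)|\le\rho^{-9m}\rho^{9m+2}\sum_i\frac{a_{ki}^2}{a_{kk}^2}\le\rho\le\frac12.$$
By a Neumann series, the matrix $\Phi=(P_k(a_i))_{k,i}$ has an inverse whose absolute row sums are at most $2$. Take $Q_k=\sum_i(\Phi^{-1})_{ki}P_i$. □

We now define the statistic. Fix a node $u$, an order $j\ge3d+3$ and a form $P$ of degree $d$. For forms $F$ of degree $d+1$, put $U[F]=\hat T_j[P^2x_u^{j-3d-1}F]$. Define
$$b_v=U[x_u^dx_v],\qquad \hat\tau=\max_{v,F}\big|U[x_vF]\,b_u-U[x_uF]\,b_v\big|,\tag{3}$$
where $F$ now runs over the monomials of degree $d$. Like the statistic of Wang and Drton (2020), this is built from $2\times2$ determinants. With exact cumulants, it vanishes when a single column contributes to $U$, and $b$ is then proportional to that column.

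## 3 Algorithm

Let $D$ and $r_0$ be the constants of Lemma 1 below. Put
$$r=\max(3d+3,r_0),\qquad R=Dr,\qquad H=\max\{10,\rho^{-R},(2LR)^R\}.$$
Thus $R\le C\ell$ and $H\le e^{C\ell^2}$.

**Algorithm 1** (Total effects, with tolerance $\delta$)

1. Set $\mathcal B=\emptyset$ and $\eta=H^{17}\delta$.
2. For each $u\in V$ and $j\in\{r,2r,\dots,Dr\}$:
   - Let $P$ maximize $\hat T_j[x_u^{j-d}P]$ over forms of degree $d$ with $\|P\|_1\le H$ and $|P(b')|\le H^2\eta$ for all $b'\in\mathcal B$.
   - Compute (3). Say that $b$ *passes* if $|b_u|\ge H^{-4}$ and $\hat\tau\le H^6\delta$.
3. Add to $\mathcal B$ one vector $b/\|b\|_\infty$, with $b$ passing, whose sup-distance from $\mathcal B\cup(-\mathcal B)$ exceeds $2\eta$. Stop with failure if there is none. If $|\mathcal B|<p$, return to Step 2.
4. In each vector of $\mathcal B$, set the entries of absolute value at most $\eta$ to zero.
5. Label the vectors $b^{(k)}$, $k\in V$, so that $b^{(k)}_k\ne0$ for all $k$. Return $\hat\pi_{vk}=b^{(k)}_v/b^{(k)}_k$.

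The algorithm solves at most $Dp^2$ linear programs, each of size $p^{O(\ell)}$.

**Theorem 2.** *For an arbitrary DAG $\mathcal G$ and a sufficiently large constant $C$, assume*

1. *(A1)–(A3) hold, with $\rho,L,K,\gamma$ known and $Z$ allowed;*
2. *$\Delta:=e^{C\ell^2}\sqrt{\log p/n}\le1$.*

*Run Algorithm 1 with the cumulant estimates and tolerance of Section 7. Then, with probability at least $1-1/p$,*
$$\max_{u,v}|\hat\pi_{vu}-\pi_{vu}|\le\Delta,$$
*and $\hat\pi_{vu}=0$ whenever $\pi_{vu}=0$.*

On this event, any topological ordering of the support of $\hat\Pi$ places $u$ before $v$ whenever $u\neq v$ and $|\pi_{vu}|>\Delta$. Suppose also that $|\beta_{vu}|>\Delta$ for each edge that is the only directed path between its endpoints. Then the transitive closure of the support is exactly the ancestor relation of $\mathcal G$.

The next theorem shows that the exponent $\ell^2$ is necessary, even under the stronger eigenvalue condition.

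**Theorem 3.** *There are an absolute constant $c>0$ and constants $\rho_0,p_0$ depending only on $L$ with the following property. Assume*

1. *$\mu$ is any centered, unit-variance law satisfying (A2);*
2. *$\rho\le\rho_0$ and $p\ge\max(p_0,n^6)$.*

*Let $\mathcal M$ be the set of models with $Z=0$, with every $s_k\sim\mu$, and with all eigenvalues of $\Sigma$ in $[\rho,1]$. Then:*

*(1) For every estimator there is a model in $\mathcal M$ under which, with probability at least $1/3$,*
$$\max_{u,v}|\hat\pi_{vu}-\pi_{vu}|\ge\tfrac14\min\Big\{1,\ e^{c\ell^2}\sqrt{\log p/n}\Big\}.$$

*(2) Fix $u\neq v$ and suppose $n\le e^{c\ell^2}$. Every test of $\pi_{vu}\ge1/2$ against $\pi_{uv}\ge1/2$ errs with probability at least $1/3$ under some model in $\mathcal M$ satisfying one of the two hypotheses.*

**Corollary 1.** *Fix $(L,K,\gamma)$ for which some error law satisfies (A2) and (A3).*

*(1) Let $Z=0$, let the eigenvalues of $\Sigma$ lie in $[\rho,1]$, and let $n\to\infty$ with $n^6\le p\le\exp(n^a)$ for a fixed $a<1$. There are $c_1,c_2>0$, depending also on $a$, such that uniformly consistent entrywise estimation of $\Pi$ is possible if $\log(1/\rho)\le c_1\sqrt{\log n}$, and impossible if $\log(1/\rho)\ge c_2\sqrt{\log n}$.*

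*(2) Allow Gaussian measurement error $Z$, and assume (A1) with $\rho=1/p$. As $p\to\infty$, the sample size needed to test $\pi_{vu}\ge1/2$ against $\pi_{uv}\ge1/2$ with worst-case error below $1/3$ is $p^{\Theta(\log p)}$.*

**Earlier work**

- *Sparse graphs.* Identifiability is due to Shimizu et al. (2006). Our starting point is the note *High Dimensional Non-Gaussian DAG Selection* (2017), whose method appears in Wang and Drton (2020). For fixed in-degree $J$ and a fixed signal gap, their sample bound is polynomial in the inverse minimum eigenvalue. Oh, Han and Park (2025) obtain the optimal order $J\log(p/J)$ for graph recovery with conditioning and separation held fixed, and treat cycles in Oh, Han and Park (2026). Theorems 2 and 3 concern total effects and ordering, and determine the role of conditioning when there is no degree bound.
- *Dense mixing matrices.* The guarantees of Goyal, Vempala and Xiao (2014) and Auddy and Yuan (2023) for independent component analysis need $n$ to grow at least linearly in $p$. The former use high-order derivatives of the log characteristic function and allow Gaussian noise. When $Z=0$ their sample bound is polynomial in $p$ and $1/\rho$, so Theorem 3 needs some restriction of the form $p\gg n$.
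- *Borrowed ideas.* Theorem 1 adapts the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). It corrects approximate interpolants as in Candès and Fernandez-Granda (2014). Detecting rank one through minors is standard in tensor decomposition (De Lathauwer, Castaing and Cardoso, 2007). Squaring $P$ is in the spirit of the orthogonal moments of Mackey, Syrgkanis and Zadik (2018). Lemma 1 is a quantitative sub-Gaussian case of Marcinkiewicz's theorem, proved by a classical power-sum argument. Lemma 5 uses the usual moment expansion for Gaussian mixtures (see Wu and Yang, 2020). Hiding coefficients with a diffuse prior is familiar from regression lower bounds (see Cai and Guo, 2017).

## 4 Error cumulants

The statistic uses orders larger than $K$, so we need non-Gaussianity to persist at those orders.

**Lemma 1.** *Assume $s$ is centered with unit variance and satisfies (A2). Then $|\kappa_j(s)|\le(2Lj)^j$ for all $j$. There are also integers $D,r_0$, depending only on $(L,K,\gamma)$, with the following property. If $s$ satisfies (A3) and $r\ge r_0$, then $|\kappa_j(s)|\ge1$ for some $j\in\{r,2r,\dots,Dr\}$.*

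*Proof.* The function $\mathbb Ee^{zs}$ is entire, equals one at zero, and is bounded by $e^{L^2|z|^2/2}$. List its zeros $z_1,z_2,\dots$ with multiplicity, by increasing modulus. By Jensen's formula, at most $2L^2t^2/\log2$ of them lie in $|z|\le t$. Hence $|z_i|\ge\sqrt i/(2L)$. Hadamard's factorization gives
$$\kappa_j(s)=-(j-1)!\sum_iz_i^{-j}\qquad(j\ge3).\tag{4}$$
The first claim follows because $\sum_i i^{-3/2}<3$.

We also have $\sum_i|z_i|^{-j}\le|z_1|^{-1/2}\sum_i(2L/\sqrt i)^{j-1/2}$, and this series converges for $j\geq 3$. So (A3) forces a zero to exist, with $|z_1|\le C_0$ for a constant $C_0$. Choose a constant $N$ with $\sum_{i>N}(2LC_0/\sqrt i)^3\le1/4$. Then $\sum_{i>N}|z_i|^{-j}\le|z_1|^{-j}/4$ for all $j\ge3$.

Let $D=6^N$. By Dirichlet's simultaneous approximation theorem, some $j\in\{r,\dots,Dr\}$ has $|\arg z_i^{-j}|\le\pi/3$ for all $i\le N$. Taking real parts in (4) gives $|\kappa_j(s)|\ge(j-1)!\,C_0^{-j}/4$. This is at least one when $r_0$ is large. □

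## 5 Column decision

In this section, assume (A1)–(A3), and assume that every cumulant of order at most $R$ is estimated within $\delta\le H^{-40}$.

For a triple $(u,j,P)$ in Step 2, write
$$\lambda_k=\kappa_j(s_k),\qquad w_k=\lambda_kP(a_k)^2a_{uk}^{j-3d-1}.$$
We have $|\lambda_k|\le H$, $\|Q_k\|_1\le H$ and $d\le H$. By (1) and (2),
$$\Big|U[F]-\sum_kw_kF(a_k)\Big|\le H^2\delta\|F\|_1,\qquad\sum_k|w_k|\le H^3.\tag{5}$$
We also use the following inequality, valid in any norm:
$$\big\|\,x/\|x\|-y/\|y\|\,\big\|\le2\|x-y\|/\|x\|.\tag{6}$$

**Lemma 2.** *If $b$ passes, then $b/\|b\|_\infty$ is within $\eta$ of $\bar a_k$ or $-\bar a_k$ for some $k$.*

*Proof.* Since $\sum_k|a_{uk}|^d\le1$, (5) gives $H^{-4}-H^2\delta\le\max_k|w_ka_{uk}|$. Pick $k$ with $|w_ka_{uk}|\ge H^{-5}$.

Expanding $Q_k$ in monomials gives $|U[x_vQ_k]b_u-U[x_uQ_k]b_v|\le H^7\delta$. By (5), $U[x_vQ_k]$ is within $H^3\delta$ of $w_ka_{vk}$, and $\|b\|_\infty\le2H^3$. Therefore
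$$|w_ka_{vk}b_u-w_ka_{uk}b_v|\le H^7\delta+4H^6\delta\le2H^7\delta.$$
So $\|b-(b_u/a_{uk})a_k\|_\infty\le2H^{12}\delta$. Since $\|b\|_\infty\ge H^{-4}$, (6) bounds the normalized error by $4H^{16}\delta\le\eta$. □

This bound does not involve the errors of earlier rounds, so those errors cannot accumulate. Call $k$ *found* if some vector of $\mathcal B$ is within $\eta$ of $\pm\bar a_k$.

**Lemma 3.** *Assume $u$ is not found and all its ancestors are found. Then, for some $j$, the vector $b$ computed from $(u,j)$ passes, and $b/\|b\|_\infty$ is within $\eta$ of $\pm\bar a_u$.*

*Proof.* By Lemma 1, choose $j$ with $|\lambda_u|\ge1$. By Lemma 2, each $b'\in\mathcal B$ is within $\eta$ of some $\pm\bar a_k$, and $k\ne u$. Thus $|Q_u(b')|\le dH\eta$, so both $\pm Q_u$ are feasible. The optimal value is therefore at least
$$|\lambda_u|a_{uu}^{j-d}-H\delta\ge H^{-1}-H\delta.$$

Let $P$ be the maximizer. If $k$ is found, then $|P(a_k)|\le|P(\bar a_k)|\le2H^2\eta$. If $k\ne u$ is not found, then $a_{uk}=0$. Hence
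$$|\lambda_uP(a_u)|\,a_{uu}^{j-d}\ge H^{-1}-2H\delta-2H^3\eta\ge1/(2H).$$
Squaring and dividing by $|\lambda_u|$ gives $|w_u|a_{uu}^{d+1}\ge1/(4H^3)$. On the other hand,
$$\sum_{k\ne u}|w_k|\le4H^5\eta^2=4H^{39}\delta^2\le\delta.$$
So $|U[F]-w_uF(a_u)|\le2H^2\delta$ for every monomial $F$ of degree $d+1$.

It follows that $|b_u|\ge H^{-4}$. The leading terms in (3) cancel, leaving $\hat\tau\le8H^5\delta+8H^4\delta^2\le H^6\delta$. Finally, $b$ is within $2H^2\delta$ of $w_ua_{uu}^da_u$, and (6) gives the last claim. □

## 6 Algorithm Correctness

**Theorem 4.** *Under the assumptions of Section 5, Algorithm 1 returns $\hat\Pi$ with $\max_{u,v}|\hat\pi_{vu}-\pi_{vu}|\le H^{19}\delta$, and $\hat\pi_{vu}=0$ whenever $\pi_{vu}=0$.*

*Proof.* Note that $4\eta<\sqrt\rho$. By Lemma 2, (1) and the distance rule in Step 3, each added vector finds exactly one new node. While some node is not found, the first such node in a topological ordering satisfies Lemma 3. Its vector is at distance at least $\sqrt\rho-2\eta>2\eta$ from $\pm\mathcal B$. So Step 3 never fails, and all $p$ nodes are found.

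After Step 4, the vector belonging to $k$ is within $2\eta$ of $\pm\bar a_k$. It vanishes wherever $a_k$ does, and its $k$th entry is at least $\sqrt\rho/2$ in absolute value. The correct labeling is therefore admissible in Step 5. Any other admissible labeling would give a nontrivial permutation $\varsigma$ with $a_{\varsigma(k)k}\ne0$ for all $k$, contradicting acyclicity.

Since $|\pi_{vk}|\le\rho^{-1/2}$, the error of each ratio is at most $2\eta(1+\rho^{-1/2})/(\sqrt\rho/2)\le8\eta/\rho\le H^{19}\delta$. □

## 7 High Dimensional Consistency

*Proof of Theorem 2.* Each $Y_v$ satisfies the bound in (A2), so $(\mathbb E|Y_v|^i)^{1/i}\le2L\sqrt i$. By Hölder's inequality, a monomial in $Y$ of degree $i\le R$ has $L^2$ norm at most $\Theta^i$, where $\Theta=2L\sqrt{2R}$.

Split the sample into $g=\lceil8(R+2)\log p\rceil$ groups of size $\lfloor n/g\rfloor$. Estimate each raw moment of order at most $R$ by the median of its group means. By the inequalities of Chebyshev and Hoeffding, each estimate is within $\delta_0=\Theta^R\sqrt{8g/n}$ of its target, except with probability $e^{-g/8}$. There are at most $p^{R+1}$ such moments, so all are this accurate with probability at least $1-1/p$.

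Substitute the estimates into the formula for cumulants in terms of moments. That formula has at most $R^R$ terms, with coefficients at most $R!$. If $\delta_0\le1$, each cumulant error is at most
$$R^{R+1}R!\,(2\Theta)^R\delta_0\le e^{C_1\ell^2}\sqrt{\log p/n}=:\delta$$
for a constant $C_1$. Choose $C$ so that $\Delta\ge H^{40}\delta$. Then $\Delta\le1$ ensures $n\ge g$, $\delta_0\le1$ and $\delta\le H^{-40}$, and Theorem 4 applies. □

## 8 A nearly invisible edge reversal

From here on, $r$ is a free parameter, unrelated to Section 3.

We will change one total effect and cancel the resulting change in the moments by adjusting upstream errors. Each upstream error has its own observed node, where the adjustment can be seen. That trace must be cancelled by further errors, and so on. The next lemma reduces the discrepancy to $e^{-r^2/2}$ while using only $e^{O(r)}$ nodes.

**Lemma 4.** *For every sufficiently large integer $r$, there are $N\le e^{5r}$, two indices $u,v$, and $N\times N$ acyclic matrices $G(\theta)$ with columns $z_k(\theta)$, for $\theta\in[-1,1]$. The map $G$ is continuously differentiable on $[-1,0]$ and on $[0,1]$, and:*

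1. *All diagonal entries equal a constant $t_0\ge e^{-5r}$. All entries of $G$ and $dG/d\theta$ are at most $r$ in absolute value.*
2. *$G_{vu}(\theta)=t_0\max(\theta,0)$ and $G_{uv}(\theta)=t_0\max(-\theta,0)$.*
3. *For every monomial $F$ of degree at most $r$,*
$$\Big|\frac d{d\theta}\sum_kF(z_k(\theta))\Big|\le e^{-r^2/2}.$$

*Proof.* **Step 1: two interpolation formulas.** Put $t_r=1$ and
$$t_{j-1}=t_j\,e^{-r/j^2}/16\qquad(1\le j\le r).$$
Then $e^{-5r}\le t_0\le(16e)^{-r}$. Every polynomial $\phi$ of degree at most $r$ satisfies
$$\phi(0)=\sum_{j=0}^r\omega_j\phi(t_j),\qquad\omega_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.\tag{7}$$
Since $\prod_{k\ge1}(1-16^{-k})^{-2}<2$,
$$|\omega_j|\le2\prod_{i<j}\frac{t_i}{t_j}=2\prod_{k=1}^j\Big(\frac{t_{k-1}}{t_k}\Big)^k.$$
Using $\sum_{k\le j}1/k\ge\log(j+1)$, we obtain
$$|\omega_0|\le2,\qquad|\omega_j|\le\tfrac12(j+1)^{-r}\quad(j\ge1).\tag{8}$$

Next, let $0<m\le1$. Suppose $|y_i-i|\le4t_0m$ for $i=0,\dots,r-1$, and $|y-i_0|\le4t_0m$ for one such integer $i_0$. Let $\mathcal L_i$ be the Lagrange basis for the points $y_i$. Then
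$$|\mathcal L_i(y)|\le m\quad(i\ne i_0),\qquad|\mathcal L_{i_0}(y)|\le2.\tag{9}$$
To see this, take $i\ne i_0$. One numerator factor of $\mathcal L_i(y)$ is $|y-y_{i_0}|\le8t_0m$. The others satisfy $|y-y_k|\le2|i_0-k|$, and the denominator factors satisfy $|y_i-y_k|\ge|i-k|/2$. Thus
$$|\mathcal L_i(y)|\le8t_0m\,4^{r-1}\binom{r-1}i\le 8^rt_0m\le m/r.$$
The bound for $i_0$ follows from $\sum_i\mathcal L_i=1$.

**Step 2: a weighted forest.** Start with $r$ top nodes, with labels $\iota(w)=0,\dots,r-1$ and masses $m_w=1$. Every node $w$ has offspring $(w,j,i)$ for $1\le j\le r$ and $0\le i<r$. This offspring has label $i$ and mass
$$m_{(w,j,i)}=\begin{cases}(j+1)^{-r}m_w,&i=\iota(w),\\(j+1)^{-r}m_w^2,&i\ne\iota(w).\end{cases}$$
At depth $h$ we have $m_w^{2/r}\le4^{-h}$. Also $\sum_{j\ge1}(j+1)^{-2}<2/3$. So the sum of $m_w^{2/r}$ over depth $h+1$ is at most $\frac23(1+r4^{-h})$ times the sum over depth $h$. Over the whole infinite forest,
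$$\sum_wm_w^{2/r}\le3re^{4r/3}\le e^{2r}.$$
Let $\mathcal T=\{w:m_w\ge e^{-r^2}\}$. It contains the top nodes and is closed under taking predecessors. Let $\partial\mathcal T$ be the set of offspring of $\mathcal T$ that lie outside $\mathcal T$. Then
$$|\mathcal T|\le e^{4r},\qquad\sum_{w\in\partial\mathcal T}m_w\le e^{-r^2+4r}.\tag{10}$$

**Step 3: the columns.** Take unit coordinate vectors $e_u$, $e_v$ and $e_w$ for $w\in\mathcal T$. Put $c_w=t_0e_u$ for top nodes, and $c_{(w,j,i)}=c_w+t_je_w$ for $w\in\mathcal T$. For $\theta\in[0,1]$, define
$$z_u=t_0e_u+\theta t_0e_v,\qquad z_w=c_w+t_0e_w+y_w(\theta)e_v\quad(w\in\mathcal T).$$
The numbers $y_w$, $w\in\mathcal T$, will stay in the box $|y_w-\iota(w)|\le4t_0m_w$. For $w\in\partial\mathcal T$, fix $y_w=\iota(w)$.

At any point of the box, define weights $\nu_w$ as follows. The top node with label $i$ has weight $\mathcal L_i(\theta t_0)$, where the interpolation points are the $y$-values of the top nodes. For $w\in\mathcal T$, put
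$$\nu_{(w,j,i)}=\nu_w\,\omega_j\,\mathcal L_i(y_w),$$
where the interpolation points are $y_{(w,j,0)},\dots,y_{(w,j,r-1)}$. Masses decrease down the forest, so (9) applies with $m=m_w$. By (8), (9) and induction, $|\nu_w|\le2m_w$.

Let $f$ be a polynomial of degree less than $r$, and write $f_w=f(c_w+y_we_v)$. Interpolating in the direction $e_v$ gives $f(z_u)=\sum_{w\text{ top}}\nu_wf_w$. For $w\in\mathcal T$, apply (7) in the direction $e_w$, and then interpolate in the direction $e_v$. This gives
$$\nu_wf_w=\omega_0\nu_wf(z_w)+\sum_{j,i}\nu_{(w,j,i)}f_{(w,j,i)}.$$
Summing over $\mathcal T$, the terms telescope to
$$f(z_u)-\omega_0\sum_{w\in\mathcal T}\nu_wf(z_w)=\sum_{w\in\partial\mathcal T}\nu_wf_w.\tag{11}$$

**Step 4: the path.** Let the $y_w$ solve
$$dy_w/d\theta=-t_0\omega_0\nu_w,\qquad y_w(0)=\iota(w)\qquad(w\in\mathcal T).$$
The right side is smooth on the box and bounded by $4t_0m_w$. Extend it to a Lipschitz field by composing with the projection onto the box. The solution exists, and the speed bound keeps it in the box for $\theta\in[0,1]$.

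Let $F$ be a monomial of degree at most $r$, and let $f=\partial F/\partial x_v$. All coordinates involved are at most $r$ in absolute value, so $|f_w|\le r^r$. By (10) and (11),
$$\Big|\frac d{d\theta}\Big\{F(z_u)+\sum_{w\in\mathcal T}F(z_w)\Big\}\Big|=t_0\Big|\sum_{w\in\partial\mathcal T}\nu_wf_w\Big|\le2r^re^{-r^2+4r}\le e^{-r^2/2}.$$

**Step 5: both directions.** Repeat the construction with a disjoint forest $\mathcal T'$ and with $u,v$ interchanged. This supplies the columns $z_v$ and $z_w$, $w\in\mathcal T'$. For $\theta\ge0$, run the first construction to time $\theta$ and hold the second at time zero. For $\theta\le0$, run the second to time $-\theta$ and hold the first at time zero.

The resulting matrix has size $N\le2e^{4r}+2\le e^{5r}$. A column $z_w$ is supported on $w$, its predecessors in the forest, $u$ and $v$. So the matrix is triangular when the forest nodes are listed by decreasing depth, followed by $u,v$ if $\theta\geq0$ and by $v,u$ otherwise. Properties 1–3 follow from the construction. □

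**Lemma 5.** *Let $s$ have independent coordinates with the law $\mu$ of Theorem 3. Put $\sigma=e^{-10r}$, and let $P_\theta$ be the law of $\sigma G(\theta)s+Z$ with $Z\sim N(0,I)$ independent of $s$. If $r$ is sufficiently large in terms of $L$, then*
$$\mathrm{KL}(P_\theta\|P_0)\le\theta^2e^{-r^2}.$$

*Proof.* Write $S_\theta=\sigma G(\theta)s$. For a tuple $I$ of $j$ indices, let $\mathsf m_I(\theta)$ be the corresponding raw moment of $S_\theta$.

Suppose $j\le r$. The moment is a sum of at most $j^j$ products of cumulants. A cumulant of order $i$ equals $\sigma^i\kappa_i(\mu)\sum_kF(z_k)$ for a monomial $F$, and $|\sum_kF(z_k)|\le Nr^i$. Lemmas 1 and 4 and the product rule give
$$|\mathsf m_I'(\theta)|\le(4L\sigma Nr^3)^je^{-r^2/2}.$$

For any $j$, each coordinate of $S_\theta$ and of $dS_\theta/d\theta$ has $L^j$ norm at most $2L\sigma Nr\sqrt j$. Hölder's inequality gives
$$|\mathsf m_I'(\theta)|\le(4L\sigma Nr)^jj^{j/2}.$$

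The density of $P_\theta$ relative to $N(0,I)$ is $f_\theta(x)=\mathbb E\exp(x^TS_\theta-\|S_\theta\|^2/2)$. By Jensen's inequality, $f_0\ge\exp(-\mathbb E\|S_0\|^2/2)\ge1/2$. The Gaussian inner product of $f_\theta$ and $f_{\theta'}$ is $\mathbb E\exp(S_\theta^T\tilde S_{\theta'})$, where the tilde denotes an independent copy. The $L^j$ bounds above justify expanding this exponential, so
$$\mathrm{KL}(P_\theta\|P_0)\le\chi^2(P_\theta\|P_0)\le2\sum_{j\ge1}\frac1{j!}\sum_{|I|=j}\{\mathsf m_I(\theta)-\mathsf m_I(0)\}^2.$$
Let $\xi=eN(4L\sigma Nr^3)^2$, which is at most $e^{-2r}$ for large $r$. There are $N^j$ tuples of length $j$, and $j^j\le e^jj!$. Hence the right side is at most
$$2\theta^2\Big(e^{-r^2}\sum_{j\ge1}\xi^j+\sum_{j>r}\xi^j\Big)\le\theta^2e^{-r^2}.\qquad\square$$

## 9 High Dimensional Lower Bound

The experiment in Lemma 5 has unobserved Gaussian noise, and $G(\theta)$ may be nearly singular. We remove both features by adding observed nodes with weak, dense connections.

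*Proof of Theorem 3.* Take $c=10^{-6}$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by the choice of $\rho_0$ and $p_0$.

We may assume $\rho\ge1/p$. Otherwise, use the subclass with $\rho=1/p$. For large $p$ we have $e^{c\log^2p}\ge n$, so for that subclass the minimum in Statement (1) equals one and the hypothesis of Statement (2) holds.

Let $r=\lfloor\ell/300\rfloor$. Then $N\le p^{1/60}$ and $e^{2c\ell^2-r^2}=o(1)$.

**Step 1: an ideal experiment.** Let $g=\lfloor p^{1/60}\rfloor$ and $q=gN\le p^{1/30}$. Let $A_0$ be the $q\times q$ block diagonal matrix with blocks $\sigma G(\theta_1),\dots,\sigma G(\theta_g)$. Observe $n$ copies of $A_0s+Z$, where $Z\sim N(0,I)$.

For Statement (1), let $\theta=\min\{1,e^{c\ell^2}\sqrt{\log p/n}\}$. Hypothesis $i$ sets $\theta_i=\theta$ and the other parameters to zero. By Lemma 5, its divergence from the all-zero model is at most $n\theta^2e^{-r^2}=o(1)\log g$. By Fano's inequality, every rule for identifying $i$ has average error $1-o(1)$.

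For Statement (2), compare $\theta_1=1$ with $\theta_1=-1$, the other parameters being zero. By Pinsker's inequality, the total variation distance is at most $\sqrt{2ne^{-r^2}}=o(1)$. So every test has average error at least $1/2-o(1)$.

**Step 2: a fully observed model.** Write $A_0=\sigma t_0I+O$, where $O$ has zero diagonal and $\|O\|\le\sigma Nr\le1/2$. Give each of the $q$ block nodes $N_1=\lceil p^{3/5}\rceil$ mediators. The remaining $N_0\ge p/2$ nodes are roots $W$. The coordinates of $W$, the block errors $s_k$ and the mediator errors $s_{ki}$ are independent with law $\mu$.

Draw coefficients $\alpha_{ki}\sim N(0,1/N_1)$, and a $(qN_1+q)\times N_0$ matrix $\Gamma$ with $N(0,1/N_0)$ entries, all independently. These are drawn once and shared by the $n$ observations. Split $\Gamma W=(\zeta,\zeta')$, with $\zeta'\in\mathbb R^q$, and define
$$M_{ki}=\alpha_{ki}s_k+s_{ki}+\zeta_{ki},\qquad\bar M_k=\sum_i\alpha_{ki}M_{ki},$$
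$$X=\sigma t_0s+O\bar M+(I-2OO^T)^{1/2}\zeta'.\tag{12}$$
We observe $(W,X,M)$. Its mixing matrix is acyclic: list the roots first, then the block nodes in a topological order for $A_0$, each followed at once by its mediators. For distinct block nodes,
$$\pi_{vu}=\|\alpha_u\|^2\,O_{vu}/(\sigma t_0).\tag{13}$$

With probability $1-o(1)$, we have $\|\Gamma\|\le2$ and $1/2\le\|\alpha_k\|^2\le2$ for all $k$. The second bound follows from Chebyshev's inequality. The first follows from the standard fact that an $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$, except with probability $e^{-t^2/2}$. Call such coefficients *good*.

For good coefficients, the map from the standardized errors to $(W,X,M)$ has norm bounded by an absolute constant. To invert it, read off $W$, solve (12) for $s$, and then solve the mediator equations for $s_{ki}$. This shows that the inverse has norm at most an absolute constant times $1/(\sigma t_0)$.

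Now $(\sigma t_0)^2\ge e^{-30r}\ge\rho^{1/10}$. So, after all variables are divided by one absolute constant, the covariance eigenvalues lie in $[\rho,1]$, provided $\rho_0$ is small. The model then belongs to $\mathcal M$, and (13) is unchanged.

**Step 3: comparing the experiments.** For a positive semidefinite matrix $S$,
$$\mathrm{TV}\big(N(0,S)^{\otimes k},N(0,I)^{\otimes k}\big)\le2\sqrt k\,\|S-I\|_F.\tag{14}$$
This is trivial if $\|S-I\|_F>1/2$. Otherwise it follows from Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $|x|\le1/2$. We make two replacements in the law of the data, averaged over the coefficients.

*Roots.* Let $\mathbf W$ be the $n\times N_0$ matrix of observed roots. Given $\mathbf W$, the $n$ values of each coordinate of $\Gamma W$ have law $N(0,\mathbf W\mathbf W^T/N_0)$, independently across coordinates. Also $\mathbb E\|\mathbf W\mathbf W^T/N_0-I\|_F^2\le Cn^2/N_0$. By (14), we may replace $(\zeta,\zeta')$ by independent standard Gaussians at a total variation cost of
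$$Cn\sqrt{qN_1/N_0}=O(p^{-1/60}).$$

*Mediators.* Fix $k$, and let $x\in\mathbb R^n$ hold the $n$ values of $s_k$. After the first replacement, the $n\times N_1$ matrix of its mediators is
$$\mathbf M=\mathbf M'+\mathbf E,\qquad \mathbf M'=x\alpha_k^T+\mathbf Z.$$
Here $\mathbf Z$ is standard Gaussian and $\mathbf E$ holds the errors $s_{ki}$. Given $x$, the columns of $\mathbf M'$ are independent $N(0,I+xx^T/N_1)$. By (14), the law of $(x,\mathbf E,\mathbf M')$ is within $2n/\sqrt{N_1}$ of the *reference law*, under which $\mathbf M'$ is standard Gaussian and independent of $(x,\mathbf E)$.

Put $h=(N_1+\|x\|^2)^{-1}$. Given $(x,\mathbf E,\mathbf M')$, the vector $\alpha_k$ has law $N(h\mathbf M'^Tx,hI)$. So the $n$ values of $\bar M_k$ have conditional law
$$N\big(h\mathbf M\mathbf M'^Tx,\ h\mathbf M\mathbf M^T\big).\tag{15}$$
Under the reference law, $\mathbf M\mathbf M'^T/N_1-I$ and $\mathbf M\mathbf M^T/N_1-2I$ are independent of $x$, and each has expected squared Frobenius norm at most $Cn^2/N_1$. Moreover $0\le1-hN_1\le\|x\|^2/N_1$. Hence
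$$\mathbb E\|h\mathbf M\mathbf M'^Tx-x\|+\mathbb E\|h\mathbf M\mathbf M^T-2I\|_F\le Cn^{3/2}/\sqrt{N_1}.$$
By (14) and the bound $\mathrm{TV}(N(a,2I),N(x,2I))\le\|a-x\|$, this also bounds the expected distance between (15) and $N(x,2I)$.

The distance between two joint laws is at most the distance between their marginals plus the expected distance between their conditionals, under either marginal. The groups for different $k$ are independent. So, at a total cost of
$$Cqn^{3/2}/\sqrt{N_1}=O(p^{-1/60}),$$
we may take $\bar M=s+\sqrt2Z''$ with $Z''$ an independent standard Gaussian vector, and take the mediators independent of $(s,\bar M)$.

After both replacements, (12) becomes
$$X=A_0s+\sqrt2\,OZ''+(I-2OO^T)^{1/2}\zeta'.$$
The Gaussian terms have total covariance $I$. The pair $(W,M)$ is independent of $X$, with a law that does not depend on the hypothesis. This is the experiment of Step 1.

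**Step 4: conclusion.** The error bounds of Step 1 therefore hold, up to $o(1)$, for the fully observed model with the coefficients conditioned to be good.

In Statement (1), (13) shows that the distinguished effect $\pi_{vu}$ is at least $\theta/2$ in block $i$ and zero in the other blocks. An estimator with error below $\theta/4$ would identify $i$. In Statement (2), the two hypotheses give $\pi_{vu}\ge1/2$ and $\pi_{uv}\ge1/2$ respectively. In both cases the average error exceeds $1/3$, so it does so for some fixed hypothesis and good coefficients. □

*Proof of Corollary 1.* For (1), Theorem 2 gives $\Delta\le n^{Cc_1^2-(1-a)/2}\to0$ when $c_1$ is small. Theorem 3(2) applies when $cc_2^2\ge1$.

For (2), the upper bound is Theorem 2 with $\Delta<1/4$. For the lower bound, use the two-hypothesis experiment of Step 1, divide all variables by two, and add isolated nodes. This model satisfies (A1), and Step 1 does not use $p\ge n^6$. □

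## 10 Algorithm refinements

- **Other error laws.** The proof of Theorem 2 uses (A2) and (A3) only through the conclusions of Lemma 1 and the polynomial growth of $(\mathbb E|Y_v|^j)^{1/j}$. It therefore also covers Laplace errors and centered gamma errors of fixed shape, whose cumulants are explicit.
- **Scope.** Algorithm 1 estimates total effects and ancestral relations, and we make no claim about individual direct effects in a dense graph. Its constants are far too large for practical use.
- **Open questions.** The constants $c$ and $C$ in the exponents do not match. We also have not determined how the law changes between $n=p^{1/6}$ and the sample sizes at which classical independent component analysis applies.
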